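# A short proof of consistency for the joint estimation of networks in heterogeneous subgroups

Claude

*Autonomous unpublished manuscript*

**AMS 2020 subject classifications:** primary 62H30; secondary 62H12

**Keywords:** Composite minimax concave penalty; Gaussian graphical models; Heterogeneity analysis; Selection consistency

**Abstract.** Qin, Hu, Ma and Wu estimate the networks of several latent subgroups through penalized mixture regressions. Their main theorem asserts exact edge recovery and three error bounds for the precision matrices. We prove all of these conclusions from two short lemmas and the inequalities of Markov and Chebyshev. The hypotheses are the original ones, with the uniform constants and the signal margin that the original proof uses tacitly. Uniformity cannot simply be omitted: an example shows that the theorem is false if the mean of the derivative envelope may grow with the sample size. The main simplification is that the uniform hypotheses already bound the dimension and the number of subgroups. We also recover the intended regime of exponentially growing dimension, replacing the envelope condition by bounds on the means and eigenvalues. Edge recovery and the Frobenius bound then hold unchanged, and the other two bounds acquire a logarithmic term.

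## 1. Introduction

A Gaussian graphical model encodes a network in the nonzero entries of a precision matrix, and the network can be estimated by regressing each variable on the others [12]. When subjects belong to known subgroups, the networks can be estimated jointly [2]. When the memberships are unknown, penalized Gaussian mixture likelihoods are available [6,8]. Qin, Hu, Ma and Wu [13] bring the regression strategy to this last setting. They combine the reparameterized mixture regression of [14] with the composite version [1] of the minimax concave penalty (MCP) [16].

The main result of [13], its Theorem 3, is proved in three stages. The first constructs an oracle estimator, using a central limit theorem and a Hessian estimate adapted from [5]. The second shows that this estimator locally maximizes the penalized objective, using repeated Taylor expansions, Bernstein's inequality, a neighborhood of calibrated radius, and arguments from [4]. The third treats three matrix norms by separate calculations. We know of no other proof.

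In this article, we give an elementary proof based on three observations. First, the second derivative of the log-likelihood in an intercept shows that the regularity conditions bound the size of the problem. No exponential inequality or analysis of a growing Hessian is then needed. Second, the penalized objective can be maximized directly on the true support, and continuity alone makes the result a local maximizer in the full space. Third, once the support is correct, two of the matrix bounds follow from the entrywise bound by counting entries.

The second observation adapts known ideas. Its closest precedent is the optimality criterion in [4, Theorem 1]. Shrinking inactive coordinates to zero goes back to [3], and solving a restricted problem before checking the other coordinates is the primal–dual witness method, as used in [10]. The separation of deterministic and probabilistic steps is advocated in [9].

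The first observation also exposes a limitation of the original statement. With uniform constants, it does not reach growing dimension. Without them, it is false, as Proposition 1 shows. We therefore add a corrected high-dimensional theorem, obtained from the same deterministic lemma. The proof of the main theorem uses neither addition.

## 2. Methods

Let $x_1,\dots,x_n$ be independent copies of $X=(X_1,\dots,X_p)^\top$, which has distribution $\sum_{k=1}^K\pi_k^0\,\mathcal N_p(\mu_k,(\Omega_k^0)^{-1})$. All model quantities may depend on $n$.

The parameter $\theta_j$ of the $j$th regression consists of weights $\pi_1,\dots,\pi_{K-1}$, inverse scales $\tau_{k,j}$, intercepts $\beta_{k,j,j}$, and slopes $\beta_{k,j,\ell}$ for $\ell\ne j$. Put $\pi_K=1-\sum_{k<K}\pi_k$. The parameter space is the open set on which all weights and inverse scales are positive. With $\phi$ the standard normal density, define

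$$
r_k=\tau_{k,j}X_j-\beta_{k,j,j}-\sum_{\ell\ne j}\beta_{k,j,\ell}X_\ell,\qquad f_j(X;\theta_j)=\sum_{k=1}^K\pi_k\tau_{k,j}\phi(r_k). \tag{1}
$$

(The component function printed in [13] is a log-density; we use the density specified by their model.) The objective is $L_n(\theta_j)=n\{F_j(\theta_j)-P_j(\theta_j)\}$, where

$$
F_j=\frac1n\sum_{i=1}^n\ln f_j(x_i;\theta_j),\qquad P_j=\sum_{\ell\ne j}\rho\Big\{\sum_{k=1}^K\rho(|\beta_{k,j,\ell}|;\lambda,\gamma);\lambda,\frac{K\lambda\gamma}2\Big\}. \tag{2}
$$

Here $\rho(t;\lambda,\gamma)=\int_0^t(\lambda-y/\gamma)_+\,dy$, and $\gamma>0$ is fixed. The true parameter $\theta_j^0$ has weights $\pi_k^0$ and

$$
\tau^0_{k,j}=\sqrt{\omega^0_{k,jj}},\qquad \beta^0_{k,j,j}=\frac{(\Omega_k^0\mu_k)_j}{\tau^0_{k,j}},\qquad \beta^0_{k,j,\ell}=-\frac{\omega^0_{k,j\ell}}{\tau^0_{k,j}}\quad(\ell\ne j). \tag{3}
$$

Estimates $\hat\theta_1,\dots,\hat\theta_p$ therefore yield matrices $\hat\Omega_k$ with entries

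$$
\hat\omega_{k,jj}=\hat\tau_{k,j}^2,\qquad \hat\omega_{k,j\ell}=-\hat\tau_{k,j}\hat\beta_{k,j,\ell}\quad(\ell\ne j). \tag{4}
$$

## 3. Statistical properties

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute row sum, and $\|\cdot\|_F$ for the Frobenius norm. Let $\mathcal A$ be the set of off-diagonal positions, and let $E_k^0$ and $\hat E_k$ be the supports of $\Omega_k^0$ and $\hat\Omega_k$ in $\mathcal A$. Put

$$
S_{j,k}=\{\ell\ne j:\omega^0_{k,j\ell}\ne0\},\qquad s_0=\max_{j,k}|S_{j,k}|,\qquad s=\max_k|E_k^0|.
$$

As the rates below presuppose, $s_0\ge1$. Thus $p\ge2$ and $s\ge s_0$. Let $\beta_{\min}$ be the smallest absolute value of a nonzero true slope.

The active set $\mathcal C_j$ indexes the parameters of the oracle model: all weights, inverse scales and intercepts, and the nonzero true slopes. Let $U_j$ and $H_j$ be the gradient and Hessian of $\ln f_j(X;\cdot)$ at $\theta_j^0$. In this notation, the assumptions of [13] are the following, for every $j$.

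**Assumption 1.** The family $f_j$ is identifiable with common support, $EU_j=0$, and $E(U_jU_j^\top)=-EH_j$.

**Assumption 2.** The block $\mathcal I_j$ of $E(U_jU_j^\top)$ indexed by $\mathcal C_j$ is finite and positive definite. For $q,q'\in\mathcal C_j$, the quantities $EH_{j,qq}$ and $E(U_{j,q}U_{j,q'})^2$ are bounded above.

**Assumption 3.** On a neighborhood of $\theta_j^0$, all second partial derivatives of $\ln f_j$ are bounded in absolute value by one integrable function $M_1(X)$, and all third partial derivatives by one integrable function $M_2(X)$.

**Assumption 4.** $K=O(n^b)$ and $s_0=o(n^{1/4-b})$ for some $b\in(0,1/4)$.

**Assumption 5.** Both $Ks_0/\sqrt n$ and $n^{(a-1)/2}\sqrt{\ln n}$ are $o(\lambda^2)$, where $a\in(0,1/2)$.

**Assumption 6.** $\beta_{\min}>\gamma\lambda$, and the coordinates of $\theta_j^0$ are bounded.

**Assumption 7.** $\ln p=O(n^a)$.

Since the model changes with $n$, the asymptotic meaning of these assumptions has to be specified. We use three conventions, in which $\kappa,B>0$ do not depend on $n$ or $j$.

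- **(U1)** The smallest eigenvalue of $\mathcal I_j$ is at least $\kappa$, and $|\theta^0_{j,q}|\le B$ for all $q$.
- **(U2)** $EM_1\le B$.
- **(M)** Either $\sqrt n(\beta_{\min}-\gamma\lambda)\to\infty$ or $\lambda\to0$.

The original argument relies on each of these. It uses the eigenvalue bound when the quadratic term dominates the linear term in the proof of its Theorem 1. It uses (U2) when $\sum_iM_1(x_i)$ is treated as $O_p(n)$ in its display (11). It uses the first alternative in (M) at its display (13), where the active slopes near the oracle estimator are taken to exceed $\gamma\lambda$. The alternative $\lambda\to0$ is an additional case that our proof covers with no margin.

**Theorem 1** (Theorem 3 of [13]). *Suppose that Assumptions 1–7 hold, with the conventions above. With probability tending to one, the $p$ objectives $L_n(\theta_j)$ simultaneously have strict local maximizers $\hat\theta_j$, for which the matrices (4) satisfy:*

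*(i)*
$$
\max_{k,j,\ell}|\hat\omega_{k,j\ell}-\omega^0_{k,j\ell}|=O_p\big(\sqrt{Ks_0/n}\big),\qquad \sum_{k=1}^K\|\hat\Omega_k-\Omega_k^0\|_\infty=O_p\big(\sqrt{K^3s_0^3/n}\big),
$$
$$
\sum_{k=1}^K\|(\hat\Omega_k-\Omega_k^0)_{\mathcal A}\|_F=O_p\big(\sqrt{K^3s^2/n}\big);
$$

*(ii) $\Pr(\hat E_k=E_k^0\text{ for all }k)\to1$.*

Lemma 1 below shows that these hypotheses force $K$ and $p$ to be bounded. One might hope to admit growing $p$ by asking only that $M_1$ be integrable for each $n$. The next result rules this out.

**Proposition 1.** *There is a sequence of models satisfying Assumptions 1–7, (U1) and (M), for which no choice of local maximizers satisfies (ii) together with either of the first two bounds in (i).*

A correct high-dimensional statement is the following. It admits the full ranges of $p$, $s_0$ and $\lambda$ in Assumptions 4, 5 and 7.

**Theorem 2.** *Suppose that Assumptions 1, 2 and 4–7 and (U1) hold, that $\|\mu_k\|\le B$, and that the eigenvalues of each $\Omega_k^0$ lie in $[1/B,B]$. Put $\delta=\sqrt{(s_0+\ln p)/n}$, and suppose that $(\beta_{\min}-\gamma\lambda)/\delta\to\infty$ or $\lambda\to0$. Then the conclusions of Theorem 1 hold with the first two rates replaced by $O_p(\delta)$ and $O_p(s_0\delta)$. In particular, they all hold unchanged if $\ln p=O(s_0)$.*

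All proofs are in Section 5.

**Remark 1.** The proof of Theorem 1 does not use Assumptions 4 and 7, the last sentence of Assumption 2, or the envelope $M_2$. From Assumption 5 it needs only $\sqrt n\lambda^2\to\infty$.

**Remark 2.** Under the first alternative in (M), the penalty is constant on the set over which we maximize. Our $\hat\theta_j$ is then the oracle estimator, so the conclusions of Theorems 1 and 2 of [13] are by-products.

## 4. Discussion

The short proof is possible because Assumption 3 uses a single envelope for all coordinates. This envelope must control a weighted maximum of $p-1$ squared Gaussian variables, so a bound on its mean is a bound on $p$. By comparison, Condition (G) of [5] assigns a separate envelope to each derivative. Theorem 2 avoids the difficulty by using Gaussian tails directly.

Two limitations are shared with the original argument. First, neither theorem covers $K\to\infty$. The information for an intercept is at most the weight of its subgroup, so (U1) excludes this regime, and a treatment of it would have to track a vanishing eigenvalue. Second, Assumption 1 is a substantive restriction when $K\ge2$. The subgroup probabilities given the other $p-1$ variables generally depend on those variables, whereas the weights in (1) are constant. As in [13], we take Assumption 1 as a hypothesis.

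## 5. Technical details

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $j$.

### 5.1. The main theorem

**Lemma 1.** *Under Assumption 1 and (U1), $\pi_k^0\ge\kappa$ for all $k$, and hence $K\le1/\kappa$. If Assumption 3 and (U2) also hold, then $p\le C$, $E\|X\|^8\le C$, and $\tau^0_{k,j}\ge c$.*

**Proof.** Fix $j$, evaluate everything at $\theta_j^0$, and put $w_k=\pi_k\tau_{k,j}\phi(r_k)/f_j$, so that $\sum_kw_k=1$. The first and second derivatives of $\ln f_j$ in the $k$th intercept are $w_kr_k$ and $-h_k$, where

$$
h_k=w_k-w_k(1-w_k)r_k^2\le w_k\le1. \tag{5}
$$

In the slope $\beta_{k,j,\ell}$ they are $w_kr_kX_\ell$ and $-h_kX_\ell^2$.

The score for $\pi_k$ is $w_k/\pi_k^0-w_K/\pi_K^0$. It has mean zero, so $Ew_k/\pi_k^0$ does not depend on $k$, and therefore $Ew_k=\pi_k^0$. The information identity gives the first claim:

$$
\kappa\le E(w_kr_k)^2=Eh_k\le\pi_k^0 .
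$$

Next let $Z=\max_{\ell\ne j}|X_\ell|$ and $t=\sqrt{2B/\kappa}$. Since $h_k\le1$ and $|h_k|Z^2\le M_1$,

$$
\kappa\le Eh_k\le\Pr(Z\le t)+B/t^2=\Pr(Z\le t)+\kappa/2 .
$$

Given the subgroup and all other coordinates, $X_\ell$ is normal with standard deviation $1/\tau^0_{k,\ell}\ge1/B$. It thus lies in $[-t,t]$ with conditional probability at most $\eta=\Pr\{|\mathcal N(0,1)|\le Bt\}<1$. Removing one coordinate at a time yields $\kappa/2\le\Pr(Z\le t)\le\eta^{p-1}$, so $p\le C$.

Finally, at each value of $X$ some $k$ has $w_k\ge1/K$. For this $k$, (5) gives $1\le Kw_k\le K|h_k|+K^2(w_kr_k)^2$. Hence, for $\ell\ne j$,

$$
EX_\ell^2\le K\,EM_1+K^2\sum_kE(w_kr_kX_\ell)^2\le(K+K^3)B,
$$

because $E(w_kr_kX_\ell)^2=E(h_kX_\ell^2)\le B$. As $j$ is arbitrary, this covers every $\ell$. Since $\pi_k^0\ge\kappa$, the means and variances within each Gaussian subgroup are bounded. This bounds $E\|X\|^8$ and the conditional variances $(\tau^0_{k,j})^{-2}$. ∎

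The next lemma is deterministic and holds in any dimension. For $R>0$, let

$$
\mathcal B_j=\{\theta:\|\theta-\theta_j^0\|\le R,\ \theta_q=0\text{ for }q\notin\mathcal C_j\}.
$$

We write $\nabla_T$ and $\nabla_T^2$ for the gradient and Hessian in the coordinates indexed by $T$.

**Lemma 2.** *Let $\mathcal B_j$ lie in the parameter space, let $R\le\gamma\lambda<\beta_{\min}$, and let either $R\le\beta_{\min}-\gamma\lambda$ or $\lambda\le\kappa\gamma/12$. Put $g_j=\|\nabla_{\mathcal C_j}F_j(\theta_j^0)\|$. Suppose that, throughout $\mathcal B_j$,*

$$
g_j<\frac{\kappa R}8,\qquad \nabla^2_{\mathcal C_j}F_j\preceq-\frac\kappa2I,\qquad |\partial_qF_j|<\frac{\lambda^2}K\quad(q\notin\mathcal C_j). \tag{6}
$$

*Then $L_n$ has a strict local maximizer $\hat\theta_j$ with the same nonzero slope positions as $\theta_j^0$, and $\|\hat\theta_j-\theta_j^0\|\le8g_j/\kappa$.*

**Proof.** Put $u_{k\ell}=\{1-|\beta_{k,j,\ell}|/(\gamma\lambda)\}_+$ and $u_\ell=(u_{1\ell},\dots,u_{K\ell})$. Each inner MCP in (2) equals $\gamma\lambda^2(1-u_{k\ell}^2)/2$, so the chain rule gives

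$$
\frac{\partial P_j}{\partial|\beta_{k,j,\ell}|}=\frac{\lambda^2}K\,\|u_\ell\|^2u_{k\ell}. \tag{7}
$$

On $\mathcal B_j$ the active slopes keep their signs, and the active gradient of $P_j$ vanishes at $\theta_j^0$. This gradient is $\kappa/4$-Lipschitz on $\mathcal B_j$. Indeed, it is identically zero if $R\le\beta_{\min}-\gamma\lambda$. Otherwise, its Lipschitz constant is at most $3\lambda/\gamma\le\kappa/4$ by (7), since $u\mapsto\|u\|^2u$ is $3K$-Lipschitz on $[0,1]^K$.

Thus $G=F_j-P_j$ is $\kappa/4$-strongly concave on $\mathcal B_j$ and has a unique maximizer $\hat\theta_j$ there. With $d=\|\hat\theta_j-\theta_j^0\|$,

$$
0\le G(\hat\theta_j)-G(\theta_j^0)\le g_jd-\kappa d^2/8,
$$

so $d\le8g_j/\kappa<R$.

At a zero slope, $u_{k\ell}=1$ and (7) is at least $\lambda^2/K$. By (6) and continuity, $|\partial_qF_j|<\partial P_j/\partial|\theta_q|$ for all $q\notin\mathcal C_j$ on some ball about $\hat\theta_j$ in the full parameter space. Take its radius smaller than $R-d$. For $\theta$ in this ball, shrink the inactive coordinates linearly to zero. The path stays in the ball, ends at a point $\theta'\in\mathcal B_j$, and strictly increases $G$ unless $\theta=\theta'$. Hence $G(\theta)\le G(\theta')\le G(\hat\theta_j)$, with equality throughout only if $\theta=\hat\theta_j$. ∎

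To check (6), we use a crude bound on derivatives. Suppose that all $\pi_k^0$ and $\tau^0_{k,j}$ are bounded away from zero, and let $D_v$ denote differentiation in $\theta$ along a unit vector $v$. For $\|\theta-\theta_j^0\|\le c$,

$$
|D_v^m\ln f_j|\le C\Big\{1+\max_k\big(|r_k|+|D_vr_k|\big)\Big\}^{2m},\qquad m=1,2,3. \tag{8}
$$

To see this, put $\psi_k=\ln\pi_k+\ln\tau_{k,j}-r_k^2/2$. Then $D_v\ln f_j=\sum_kw_kD_v\psi_k$ and $D_vw_k=w_k(D_v\psi_k-D_v\ln f_j)$. So $D_v^m\ln f_j$ is a sum of boundedly many products, each consisting of factors $w_k$ and at most $m$ derivatives of the $\psi_k$. Since $r_k$ is linear in $\theta$, each such derivative is at most $C$ times the square of the expression in braces. Mixed derivatives are controlled by polarization.

**Proof of Theorem 1.** Since $\sqrt n\lambda^2\to\infty$, we can choose $R=o(\lambda^2)$ with $\sqrt nR\to\infty$. Under the first alternative in (M), we also take $R\le\beta_{\min}-\gamma\lambda$. As $\lambda<B/\gamma$, we have $R\to0$ and $R=o(\lambda)$. In view of Lemma 1, the nonrandom requirements of Lemma 2 hold for large $n$.

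By Lemma 1, there are boundedly many regressions, each with boundedly many parameters. By (8), the derivatives of $\ln f_j$ of order $m\le3$ are at most $C(1+\|X\|)^{2m}$ on $\mathcal B_j$. Since $E\|X\|^8\le C$, Chebyshev's inequality gives

$$
\nabla F_j(\theta_j^0)=O_p(n^{-1/2}),\qquad \nabla^2_{\mathcal C_j}F_j(\theta_j^0)=-\mathcal I_j+O_p(n^{-1/2}).
$$

By Markov's inequality, the second and third derivatives of $F_j$ are $O_p(1)$ uniformly on $\mathcal B_j$. The mean value theorem then gives, uniformly on $\mathcal B_j$,

$$
\nabla F_j=O_p(R)=o_p(\lambda^2/K),\qquad \nabla^2_{\mathcal C_j}F_j=-\mathcal I_j+o_p(1).
$$

So (6) holds for all $j$ with probability tending to one. Lemma 2 supplies the maximizers and proves (ii).

By (4), each entry of $\hat\Omega_k$ is, up to sign, a product of two coordinates of some $\hat\theta_j$. Once $R\le1$, it follows that

$$
|\hat\omega_{k,j\ell}-\omega^0_{k,j\ell}|\le(2B+1)\|\hat\theta_j-\theta_j^0\|\le Cg_j. \tag{9}
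$$

The largest entrywise error $\Delta$ is therefore $O_p(n^{-1/2})$, which gives the first bound in (i). By (ii), each error matrix has at most $s_0+1$ nonzero entries per row and at most $s$ off the diagonal. The two sums in (i) are thus at most $K(s_0+1)\Delta$ and $K\sqrt s\,\Delta$, which gives the other two bounds. ∎

### 5.2. Growing dimension

**Proof of Proposition 1.** Take $K=1$, $p=2n$, $\mu_1=0$ and $\lambda=n^{-1/8}$. Let $\Omega_1^0$ be block diagonal with $n$ blocks

$$
\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.
$$

Each regression is a correctly specified Gaussian linear model, and its active submodel is the same for all $n$ and $j$. This gives Assumptions 1 and 2 and (U1). Assumption 3 holds on $\{\tau_{1,j}>1/2\}$ with $M_1=C(1+\|X\|^2)$ and constant $M_2$. Assumptions 4–7 and (M) hold for large $n$, with $a=1/4$ and $b=1/8$.

Here the second bound in (i) implies the first. Suppose that the first bound and (ii) hold. With probability tending to one, each $\hat\theta_j$ then has exactly one nonzero slope, in the correct position and of absolute value greater than $1/4>\gamma\lambda$. The penalty is locally constant in the active coordinates, so $\nabla_{\mathcal C_j}F_j(\hat\theta_j)=0$. These equations give $\hat\omega_{1,jj}=n/V_j$, where $V_j\sim\chi^2_{n-2}$ is the residual sum of squares from regressing variable $j$ on its partner and an intercept.

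Choose one $j$ from each block. The corresponding $V_j$ are independent. For every fixed $t>0$,

$$
\Pr\Big(\sqrt n\max_j|\hat\omega_{1,jj}-1|\le t\Big)\le\Pr\big(\sqrt n\,|n/V_1-1|\le t\big)^n+o(1)\to0,
$$

because $\sqrt n(n/V_1-1)$ converges in distribution to $\mathcal N(0,2)$. This contradicts the first bound. ∎

**Proof of Theorem 2.** We verify (6) by a covering argument of the kind used in [11]. Two standard facts are needed.

(a) Let $m\in\{1,2\}$, and let $Y_1,\dots,Y_n$ be independent copies of $Y$, where $E\exp(c_0|Y|^{1/m})\le2$. There is $c>0$, depending only on $c_0$, such that for all $t>0$,

$$
\Pr\Big(\Big|\frac1n\sum_iY_i-EY\Big|\ge t\Big)\le2\exp\big[-c\min\{nt^2,(nt)^{1/m}\}\big]. \tag{10}
$$

See [7] (Theorem 1.4 with $d=1$, in the numbering of the 2019 preprint).

(b) For $\varepsilon\le1$, the unit ball and unit sphere of $\mathbb R^d$ have $\varepsilon$-nets with at most $(3/\varepsilon)^d$ points. The norm of a vector, or of a symmetric matrix, is at most twice the largest absolute value of its linear, or quadratic, form on a $1/4$-net of the sphere [15, Sections 4.2 and 4.4].

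By the first part of Lemma 1, $\pi_k^0\ge\kappa$ and $K\le1/\kappa$. By (3), $\tau^0_{k,j}\ge c$ and $\|\theta_j^0\|\le C$. Assumptions 4, 5 and 7 give

$$
\delta=o(\lambda^2),\qquad s_0\ln n+\ln p=o(\sqrt n).
$$

Choose $R$ as in the proof of Theorem 1, now with $R/\delta\to\infty$. In (8), $r_k$ and $D_vr_k$ are affine in $X$, with coefficient vectors of bounded norm. Within each subgroup they are therefore normal with bounded mean and variance. It follows that $D_v^m\ln f_j$ has bounded absolute mean for $m\le3$ and satisfies the hypothesis of (a) for $m=1,2$.

Let $T$ range over the sets $\mathcal C_j\cup\{q\}$, where $q$ is any coordinate. There are at most $Cp^2$ pairs $(j,T)$, and $|T|\le Cs_0$. Their $1/4$-nets contain at most $\exp(Cn\delta^2)$ directions in total. Apply (10) at $\theta_j^0$ with $m=1$ and $t=y\delta$, where $y\ge1$. As $\delta\le1$ for large $n$, the union bound is $2\exp\{(C-cy)n\delta^2\}$. Since $n\delta^2\ge1$, we obtain

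$$
\max_{j,T}\|\nabla_TF_j(\theta_j^0)\|=O_p(\delta). \tag{11}
$$

Next take an $n^{-13}$-net of each $\mathcal B_j$. The number of choices of $j$, $T$, direction and net point is $\exp\{O(s_0\ln n+\ln p)\}=\exp\{o(\sqrt n)\}$. By (10) with $m=2$ and any fixed $t>0$, the norms $\|\nabla_T^2F_j-E\nabla_T^2F_j\|$ are $o_p(1)$ uniformly over the net points.

With probability tending to one, all $|x_{i,\ell}|\le n$. On this event, for $\theta\in\mathcal B_j$ and $v$ supported on $T$, the expression in braces in (8) is at most $Cn\sqrt{s_0}\le Cn^2$. So $\nabla_T^2F_j$ is $Cn^{12}$-Lipschitz on $\mathcal B_j$, and passing to a nearest net point changes it by $O(1/n)$. The bounded means of the third derivatives give $\|E\nabla_T^2F_j-(EH_j)_{T,T}\|\le CR$ on $\mathcal B_j$. Consequently,

$$
\max_{j,T}\sup_{\mathcal B_j}\|\nabla_T^2F_j-(EH_j)_{T,T}\|=o_p(1). \tag{12}
$$

Now (11) gives the first condition in (6), and (12) gives the second. Since $\|EH_j\|\le C$, they also give $\|\nabla_TF_j\|=O_p(\delta+R)=o_p(\lambda^2/K)$, uniformly over $j$, $T$ and $\mathcal B_j$. This is the third condition.

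Lemma 2 proves (ii). By (9) and (11), the entrywise error is $O_p(\delta)$, and counting entries gives the rate $O_p(s_0\delta)$. Finally, (9) and (ii) give

$$
\|(\hat\Omega_k-\Omega_k^0)_{\mathcal A}\|_F^2\le C\sum_j|S_{j,k}|\,g_j^2 .
$$

Since $Eg_j^2=\operatorname{tr}(\mathcal I_j)/n\le Cs_0/n$, the right side has mean at most $Css_0/n\le Cs^2/n$. Markov's inequality gives the Frobenius bound. ∎

## References

[1] P. Breheny, J. Huang, Penalized methods for bi-level variable selection, Stat. Interface 2 (2009) 369–380.

[2] P. Danaher, P. Wang, D.M. Witten, The joint graphical lasso for inverse covariance estimation across multiple classes, J. R. Stat. Soc. Ser. B 76 (2014) 373–397.

[3] J. Fan, R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, J. Amer. Statist. Assoc. 96 (2001) 1348–1360.

[4] J. Fan, J. Lv, Nonconcave penalized likelihood with NP-dimensionality, IEEE Trans. Inform. Theory 57 (2011) 5467–5484.

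[5] J. Fan, H. Peng, Nonconcave penalized likelihood with a diverging number of parameters, Ann. Statist. 32 (2004) 928–961.

[6] C. Gao, Y. Zhu, X. Shen, W. Pan, Estimation of multiple networks in Gaussian mixture models, Electron. J. Stat. 10 (2016) 1133–1154.

[7] F. Götze, H. Sambale, A. Sinulis, Concentration inequalities for polynomials in α-sub-exponential random variables, Electron. J. Probab. 26 (2021), doi:10.1214/21-EJP606; arXiv:1903.05964.

[8] B. Hao, W.W. Sun, Y. Liu, G. Cheng, Simultaneous clustering and estimation of heterogeneous graphical models, J. Mach. Learn. Res. 18 (2018) 1–58.

[9] A.K. Kuchibhotla, Deterministic inequalities for smooth M-estimators, 2018, arXiv:1809.05172.

[10] P.-L. Loh, M.J. Wainwright, Support recovery without incoherence: A case for nonconvex regularization, Ann. Statist. 45 (2017) 2455–2482.

[11] S. Mei, Y. Bai, A. Montanari, The landscape of empirical risk for nonconvex losses, Ann. Statist. 46 (2018) 2747–2774.

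[12] N. Meinshausen, P. Bühlmann, High-dimensional graphs and variable selection with the lasso, Ann. Statist. 34 (2006) 1436–1462.

[13] X. Qin, J. Hu, S. Ma, M. Wu, Estimation of multiple networks with common structures in heterogeneous subgroups, J. Multivariate Anal. 202 (2024) 105298.

[14] N. Städler, P. Bühlmann, S. van de Geer, $\ell_1$-penalization for mixture regression models, Test 19 (2010) 209–256.

[15] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[16] C.-H. Zhang, Nearly unbiased variable selection under minimax concave penalty, Ann. Statist. 38 (2010) 894–942.
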